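\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\KL}[2]{D_{\mathrm{KL}}[#1\,\|\,#2]}
\newcommand{\Dinf}[2]{D_{\infty}[#1\,\|\,#2]}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\lo}{\underline{r}}
\newcommand{\up}{\overline{r}}

\begin{document}
\title{Exact Channel Simulation with a Fixed Runtime and a Fixed Codelength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual way to give a channel simulation algorithm a fixed runtime is to stop it early and accept an error. We show that the error can be avoided by making the shared samples dependent, provided that the density ratios are uniformly bounded and have finite pseudo-dimension. We then study $n$ uses of a memoryless channel with a compact input set and densities that are continuous in the input. If the envelope of the densities has finite mass $M$, every exact scheme needs at least $M^n$ messages. We prove that, whenever the capacity is below $\log_2 M$, a total of $(1+2^{-\Omega(n)})M^n$ messages suffices. Moreover, $(1+o(1))M^n$ messages suffice with worst-case polynomial-time encoding and decoding (for infinite alphabets, in a real-number model with single-letter oracles). Efficient exact codes thus come within one bit of the optimal fixed length. Finally, at all large blocklengths we determine the optimal number of messages exactly, for finite channels with positive entries and a unique most likely input for each output, and for the power-limited Gaussian channel. In both cases it is the mass of the envelope, rounded up.
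\end{abstract}

\section{Introduction}
\noindent
In channel simulation, Alice observes an input $y$ and sends Bob a message. From this message and their common randomness, Bob must produce a sample from a prescribed distribution $Q_y$. The task replaces quantisation in learned lossy compression, and it is used to compress differentially private mechanisms. The guarantees in these applications concern the law of Bob's sample, so one would like that law to be exactly $Q_y$.

General-purpose exact algorithms let Alice scan a shared sequence of i.i.d.\ samples until she can commit to one of them \cite{harsha,li2018,flamich2022}. The length of the scan is random and unbounded. Flamich and Wells \cite{fw}, building on Block and Polyanskiy \cite{bp}, therefore asked what a sampler with a \emph{fixed} runtime can achieve. They bounded the number of samples that suffices for an error of $\epsilon$ in total variation. These fixed budgets diverge as $\epsilon\to0$. Here we consider $\epsilon=0$.

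A sampler that examines $k$ candidates needs only $k$ different messages. The question is thus tied to one studied by Cubitt, Leung, Matthews and Winter \cite{clmw}: what is the least number $k(W)$ of messages with which a channel $W$ can be simulated exactly? For a finite channel with transition probabilities $q_y(x)$, they proved that
\begin{align*}
k(W)\ge\lceil M\rceil,\qquad M=\sum_x\max_y q_y(x).
\end{align*}
They showed that arbitrary non-signalling correlations attain this bound, that common randomness can be far from it in one shot, and that $k(W^n)=M^{n+o(n)}$.

The sharpest general upper bound that we know of is implicit in work on the $k$-median problem. Chrobak et al.\ \cite{chrobak} and Young \cite{young} round a fractional solution at no loss in cost while opening logarithmically more centres. By a separating hyperplane argument, this gives $k(W^n)=O(nM^n)$ for finite channels, with codes of exponential size. The finer finite-blocklength bounds in \cite{cao,oufkir,lungu} need a positive error. Exact schemes with boundedly many messages are also known for scalar unimodal noise with bounded input \cite{wilson}, and for finite input sets, using one shared sample per input \cite{rowan}. The efficient polar schemes of \cite{sriramu} control the mean codelength.

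\textit{Contributions.} We show that exactness, a fixed runtime and an essentially optimal fixed codelength can be had together.
\begin{enumerate}
\item Suppose that the density ratios $dQ_y/dP$ are bounded by $L$ and have pseudo-dimension $d$. We construct a shared list of length $O(dL\log 2L)$ on which ordinary rejection sampling always terminates, is exact, and keeps its mean runtime $L$ (Theorem~\ref{thm:oneshot}). When approximate sampling is much cheaper than exact sampling, a second construction lowers the worst case to nearly $L$ (Theorem~\ref{thm:split}).
\item Consider a memoryless channel with compact input set, densities continuous in the input, $M<\infty$ and capacity $C<\log_2M$. We prove that
\begin{align*}
M^n\le k(W^n)\le(1+2^{-\Omega(n)})M^n
\end{align*}
(Theorem~\ref{thm:main}). The redundancy is thus exponentially small, where the previous bound for finite channels was $\log_2n+O(1)$ bits. The condition on $C$ cannot be dropped.
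\item For the same channels, we give an exact scheme with $(1+o(1))M^n$ messages whose encoder and decoder run in worst-case polynomial time (Theorem~\ref{thm:poly}). For infinite alphabets, time is counted in a real-number model with single-letter oracles.
\item For large $n$, we prove that $k(W^n)=\lceil M^n\rceil$ for every finite channel with positive entries and a unique most likely input for each output. We prove the corresponding equality for the power-limited Gaussian channel (Theorems~\ref{thm:dmc} and~\ref{thm:gauss}). For these channels, non-signalling correlations do not save a single message. These two results make no claim about efficiency.
\end{enumerate}

\section{Background}
\noindent
\textit{Notation.} We write $\log$ for the base two logarithm, $\ln$ for the natural one, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. Divergences are in bits. A channel is a family $W=(Q_y)_{y\in\Y}$ of probability measures on a Polish space $\Omega$, and $W^n$ is its $n$-fold memoryless extension. When $x$ and $y$ are words, $Q_y$ and its densities denote the corresponding products. The capacity is $C=\inf_R\sup_y\KL{Q_y}{R}$.

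\textit{Exact schemes.} If we move Bob's private randomness into the common randomness, each possible message determines one output. Every fixed-length scheme therefore has the following form.

\begin{definition}[Exact lists]
A random list $(X_1,\dots,X_k)$ of points of $\Omega$, drawn independently of the input, is \emph{exact} for $W$ if for every $y$ Alice can select an entry, possibly at random, whose law is $Q_y$. The least possible $k$ is denoted by $k(W)$.
\end{definition}

This is an exact selection sampler of sample complexity $k$ in the sense of \cite{fw}, except that the entries need not be i.i.d. Lists shorter than $k$ are padded arbitrarily.

\textit{The lower bound.} Let $M=M(W)=\inf_P\sup_y2^{\Dinf{Q_y}{P}}$ be the least mass of a measure that is at least as large as every $Q_y$. An exact list satisfies $Q_y(A)\le\sum_j\Prob[X_j\in A]$ for all $y$ and $A$. This gives the bound of \cite{clmw},
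\begin{align}\label{eq:converse}
k(W)\ge\lceil M(W)\rceil .
\end{align}

\begin{definition}[Regular channels]
A channel is \emph{regular} if $\Y$ is a compact metric space, the $Q_y$ have densities $q_y$ with respect to a $\sigma$-finite measure $\mu$, the map $y\mapsto q_y(x)$ is continuous for every $x$, and $M<\infty$.
\end{definition}

For a regular channel, the envelope $q^*=\sup_yq_y$ is a supremum over countably many inputs. Hence $M=\int q^*d\mu$ and $M(W^n)=M^n$. The optimal $P$ has density $q^*/M$ \cite{shtarkov}. We write $q^*(A)=\int_Aq^*d\mu$.

Every channel with finitely many inputs is regular, as is the Gaussian channel with inputs in a bounded closed interval. We always have $C\le\log M$. The inequality is strict for every regular channel with positive densities and $M>1$. Indeed, for the optimal $P$,
\begin{align*}
\log M-\KL{Q_y}{P}=\Exp_{Q_y}\Big[\log\frac{q^*}{q_y}\Big]\ge\int q_y\Big(1-\frac{q_y}{q^*}\Big)d\mu,
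\end{align*}
and the last integral is positive and continuous in $y$. The inequality is also strict for many channels with zeros, such as the binary erasure channel with erasure probability in $(0,1)$.

\textit{Nets.} The pseudo-dimension of a family of functions $r_y$ is the VC dimension of the sets $\{(x,u):u<r_y(x)\}$. It is finite, for example, for the density ratios of a finite-dimensional exponential family. We use the $\epsilon$-net theorem \cite{hw,blumer}: if a family of sets has VC dimension at most $d\ge1$ and each set has probability at least $\epsilon$, then $O(d\epsilon^{-1}\log(2/\epsilon))$ i.i.d.\ points meet all the sets with probability at least $1/2$. Wherever pseudo-dimension appears, we assume the usual measurability conditions of that theorem.

\section{Why should a fixed runtime cause an error?}
\noindent
An i.i.d.\ list from $P$ falls entirely inside a set $B$ with probability $P(B)^k$. It can thus be exact only if $Q_y(B)\ge P(B)^k$ for all $B$. This fails for every $k$ as soon as $Q_y(B)=0<P(B)$ for some $B$.

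One might discard every list on which some input rejects all entries, but this biases the output. Our first observation is that the bias can be cancelled, for all inputs at once, by occasionally placing a discarded list in front of the retained one.

\begin{lemma}\label{lem:deadline}
Let $(\Z,\nu)$ be a probability space, and let the sets $A_y\subseteq\Z$ all have measure $1/L$, where $L>1$. Let $G\subseteq\Z^m$ be a set of blocks, each of which has an entry in every $A_y$. Suppose that $p=\nu^m(G)\ge1/2$, and put
\begin{align*}
f=(1-1/L)^m,\qquad \theta=\frac{1-p}{1-f}.
\end{align*}
Then $\theta\le1$. Form a list by drawing a block from $\nu^m(\cdot\mid G)$ and, with probability $\theta$, placing an independent block from $\nu^m(\cdot\mid G^c)$ in front of it. For every $y$, the first entry of the list that lies in $A_y$ has law $\nu(\cdot\mid A_y)$, and its mean position is $L$.
\end{lemma}

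\begin{proof}
Let $H_y$ be the set of blocks that meet $A_y$. Then $G\subseteq H_y$ and $\nu^m(H_y)=1-f$. Hence $1-f\ge p\ge1-p$, so $\theta\le1$.

First scan an infinite i.i.d.\ sequence, cut into blocks of length $m$. The first entry in $A_y$ has law $\nu(\cdot\mid A_y)$ and mean position $L$. The block that contains it has law $\nu^m(\cdot\mid H_y)$, and the mean number of earlier blocks is $f/(1-f)$. These last two facts determine the first two, so it suffices to verify them for our list.

The optional front block has the sub-probability law $\nu^m|_{G^c}/(1-f)$. The scan stops in it with probability $(1-f-p)/(1-f)$. It therefore reaches the other block with probability $p/(1-f)$, independently of that block's contents. Thus the block in which the scan stops has law
\begin{align*}
\frac{\nu^m|_{H_y\setminus G}}{1-f}+\frac{p}{1-f}\cdot\frac{\nu^m|_G}{p}=\nu^m(\cdot\mid H_y).
\end{align*}
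Finally, since $H_y^c\subseteq G^c$, the front block is present and misses $A_y$ with probability $f/(1-f)$.
\end{proof}

\begin{theorem}\label{thm:oneshot}
Suppose that the ratios $r_y=dQ_y/dP$ are bounded by $L>1$ and have pseudo-dimension at most $d\ge1$. Then there is an exact list of length $O(dL\log2L)$ on which Alice runs ordinary rejection sampling and examines $L$ entries on average. For any input distribution, her choice has a prefix code of mean length at most $I+\log(I+1)+9$, where $I=\Exp_y\KL{Q_y}{P}$.
\end{theorem}

\begin{proof}
Take $\Z=\Omega\times[0,L]$, let $\nu$ be the product of $P$ and the uniform law, and put $A_y=\{(x,u):u<r_y(x)\}$. Then $\nu(A_y)=1/L$, and the first coordinate has law $Q_y$ under $\nu(\cdot\mid A_y)$. The $\epsilon$-net theorem supplies $G$ with $m=O(dL\log2L)$, and Lemma~\ref{lem:deadline} applies. The code is given in Appendix~\ref{app:code}.
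\end{proof}

When $P$ is the output marginal, $I$ is the mutual information. Some dependence on $d$ is necessary, as an example from \cite{clmw} shows. If the $Q_y$ are uniform on the $d$-element subsets of $\{1,\dots,2d\}$, then we can take $L=2$, but an exact list must meet every such subset and so needs $d+1$ entries.

\section{Removing the error from the scheme of Flamich and Wells}
\noindent
Flamich and Wells truncate the density ratio to $r_y\wedge L$ and give up the excess mass
\begin{align*}
S_y(L)=\int(r_y-L)_+\,dP .
\end{align*}
They show that the level at which this mass equals $\tau$ is the optimal mean sample complexity of $\tau$-approximate sampling, and that $S_y(L)\le\KL{Q_y}{P}/\log L$ for $L>1$.

Simulating a rare remainder separately is a standard route to exactness when only the mean length matters \cite{kumar,yutan}. For the worst case, the remainder is the expensive part, since it contains the largest values of $r_y$. However, a rare event can be sampled with almost no waste, because Alice seldom sees two acceptable candidates.

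\begin{lemma}\label{lem:rare}
Let $\sigma\le MP$ be a measure of mass $t\le\tau<1$, and let $k=\lceil M/(1-\tau)\rceil$. Scan i.i.d.\ samples $X_1,\dots,X_k$ from $P$, accept $X_i$ with probability
\begin{align}\label{eq:accept}
\frac{(d\sigma/dP)(X_i)}{k-(i-1)t},
\end{align}
and stop at the first acceptance. The accepted sample has the sub-probability law $\sigma$.
\end{lemma}

\begin{proof}
The denominator is at least $k(1-\tau)\ge M$, so \eqref{eq:accept} is a probability. Suppose that step $i$ is reached with probability $1-(i-1)t/k$, as is the case for $i=1$. This event is independent of $X_i$, so step $i$ contributes the measure $\sigma/k$. Step $i+1$ is then reached with probability $1-it/k$. Summing over $i$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:split}
Suppose that the ratios $r_y=dQ_y/dP$ are bounded by $M$ and have pseudo-dimension at most $d\ge1$. Let $L\ge1$ and $\tau\le1/2$ satisfy $S_y(L)\le\tau$ for all $y$. Then
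\begin{align*}
k(W)\le\Big\lceil\frac{M}{1-\tau}\Big\rceil+O(dL\log2L).
\end{align*}
\end{theorem}

\begin{proof}
Alice first applies Lemma~\ref{lem:rare} to $(r_y-L)_+P$, which has mass $t_y=S_y(L)$. If she accepts nothing, she turns to an independent list from Lemma~\ref{lem:deadline}. For this list, $\nu$ is the product of $P$ and the uniform law on $[0,2L]$, and
\begin{align*}
A_y=\Big\{(x,u):u<\frac{r_y(x)\wedge L}{1-t_y}\Big\},\qquad \nu(A_y)=\frac1{2L}.
\end{align*}
The subsets $\{u<r_y(x)\wedge L\}\subseteq A_y$ have measure at least $1/(4L)$ and VC dimension at most $d$. The $\epsilon$-net theorem thus gives $G$ with $m=O(dL\log2L)$. The output has density $(r_y-L)_++(r_y\wedge L)=r_y$.
\end{proof}

Goc and Flamich \cite{goc} showed that an exact sampler which scans an i.i.d.\ sequence up to a stopping time needs $2^{\Dinf{Q_y}{P}}$ samples on average. If $\tau\to0$ and $dL\log2L=o(M)$, Theorem~\ref{thm:split} attains the largest of these averages in the worst case, up to a factor $1+o(1)$. Unlike in Theorem~\ref{thm:oneshot}, Alice now needs to know the number $t_y$.

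\section{Improving a result of Cubitt, Leung, Matthews and Winter}
\noindent
For a memoryless channel, approximate sampling costs about $2^{nC}$ samples. If $C<\log M$, this is negligible next to $M^n$, which suggests the following result.

\begin{theorem}\label{thm:main}
Every regular channel satisfies $k(W^n)^{1/n}\to M$. If $C<\log M$, there is a $c>0$ such that, for all large $n$,
\begin{align*}
M^n\le k(W^n)\le(1+2^{-cn})M^n .
\end{align*}
\end{theorem}

The proof rests on the next proposition. It replaces pseudo-dimension with a finite family of brackets, which also makes the construction computable.

\begin{proposition}\label{prop:block}
Let $W$ be regular and let $\rho>C$. There is a $\kappa>0$ such that, for all large $\ell$, the channel $W^\ell$ has an exact list in two parts. The first has $\lceil M^\ell/(1-2^{-\kappa\ell})\rceil$ entries, and the second has at most $2^{\rho\ell}$. On every input, Alice selects from the first part with probability at most $2^{-\kappa\ell}$.
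\end{proposition}

\begin{proof}
Put $\gamma=(\rho-C)/5$, and let $P$ have density $q^*/M$.

\textit{A second proposal.} Choose $R_0$ with $\sup_y\KL{Q_y}{R_0}\le C+\gamma/2$. Put $R=(1-\xi)R_0+\xi P$, with $\xi>0$ so small that $\sup_y\KL{Q_y}{R}\le C+\gamma$. The ratios
\begin{align*}
r_y=\frac{dQ_y}{dR}=\frac{Mq_y}{q^*}\cdot\frac{dP}{dR},
\end{align*}
where $0/0=0$, are bounded by $M/\xi$ and are continuous in $y$.

\textit{Brackets.} Fix $\eta\in(0,1)$, to be chosen shortly. By bounded convergence, every input is the centre of an open ball $V$ for which $\int(\sup_{y\in V}r_y-\inf_{y\in V}r_y)\,dR\le\eta/2$. Finitely many such balls $V_1,\dots,V_N$ cover $\Y$. Let $s(y)$ be the index of the first ball that contains $y$.

Round $\inf_{V_s}r_y$ down to a multiple of $\eta/4$, and round $\sup_{V_s}r_y$ up to a positive multiple of $\eta/4$. This gives functions $\lo_s$ and $\up_s$, each with finitely many values, such that
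\begin{align*}
\lo_s\le r_y\le\up_s\quad(y\in V_s),\qquad\int(\up_s-\lo_s)\,dR\le\eta .
\end{align*}
In particular, $\int\lo_s\,dR\ge1-\eta$ and $\int\up_s\,dR\le1+\eta$. For $y\in V_s$, Jensen's inequality gives
\begin{align*}
\Exp_{Q_y}[\log\up_s]=\KL{Q_y}{R}+\Exp_{Q_y}\Big[\log\frac{\up_s}{r_y}\Big]\le C+\gamma+\log(1+\eta).
\end{align*}
Let $\underline Q_s$ be the normalisation of $\lo_sR$. Since $Q_y\ge(1-\eta)\underline Q_s$, these two laws are within $\eta$ in total variation. The values of $\log\up_s$ lie in an interval of length $\Lambda=\log(4(M/\xi+1)/\eta)$. Choose $\eta$ so small that
\begin{align*}
\log(1+\eta)+\eta\Lambda\le\gamma,\qquad 1-\eta\ge2^{-\gamma}.
\end{align*}
Then $\log\up_s$ has mean at most $C+2\gamma$ under $\underline Q_s$ and under each $Q_y$ with $y\in V_s$.

\textit{The first part.} For a word $s\in\{1,\dots,N\}^\ell$, define
\begin{align*}
T_s=\Big\{x\in\Omega^\ell:\ \prod_i\up_{s_i}(x_i)>2^{\ell(C+3\gamma)}\Big\}.
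\end{align*}
Extend $s(y)$ to words letter by letter, and put $t_y=Q_y(T_{s(y)})$. By Hoeffding's inequality, there is a $\kappa>0$ such that $t_y\le2^{-\kappa\ell}$ and $\underline Q_s(T_s)\le2^{-\kappa\ell}$ for all words $y$ and $s$. We take $\ell\ge1/\kappa$, so that both probabilities are at most $1/2$. Since $Q_y\le M^\ell P^\ell$, Alice can apply Lemma~\ref{lem:rare} to the restriction of $Q_y$ to $T_{s(y)}$. This uses the first part of the list.

\textit{The second part.} If she accepts nothing, it remains to sample from $Q_y(\cdot\mid T_{s(y)}^c)$. The density of this law with respect to $R^\ell$ is at most $L=2^{\ell(C+3\gamma)+1}$. Let $\nu$ be the product of $R^\ell$ and the uniform law on $[0,L]$, and put
\begin{align*}
A_y&=\{(x,u):x\notin T_{s(y)},\ u<r_y(x)/(1-t_y)\},\\
A'_s&=\{(x,u):x\notin T_s,\ u<\textstyle\prod_i\lo_{s_i}(x_i)\}.
\end{align*}
Then $\nu(A_y)=1/L$ and $A'_{s(y)}\subseteq A_y$. Moreover,
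\begin{align*}
\nu(A'_s)\ge\frac{(1-\eta)^\ell\,\underline Q_s(T_s^c)}{L}\ge2^{-\ell(C+4\gamma)-2}.
\end{align*}
Take $m=\lceil2^{\ell(C+4\gamma)+2}\ln(4N^\ell)\rceil$, and let $G$ consist of the blocks that meet all $N^\ell$ sets $A'_s$. A union bound gives $p=\nu^m(G)\ge3/4$. Lemma~\ref{lem:deadline} now provides the second part, which we draw independently of the first. Its length is at most $2m\le2^{\rho\ell}$ for large $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is \eqref{eq:converse}. For every $\rho>C$, Proposition~\ref{prop:block} gives
\begin{align*}
k(W^n)\le\frac{M^n}{1-2^{-\kappa n}}+1+2^{\rho n}
\end{align*}
for large $n$. Since $C\le\log M$, the first claim follows. For the second, take $C<\rho<\log M$ and $0<c<\kappa\wedge(\log M-\rho)$.
\end{proof}

\textit{Polynomial time.} Cutting the input into blocks of logarithmic length is a familiar way to make a sampler efficient. It normally costs at least a constant number of bits per block. Here the cost per block is exponentially small in its length, so the total cost can be made to vanish.

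We count time in a real-number model with arithmetic, comparisons and uniform random numbers. Let $\Omega_1,\dots,\Omega_v$ be a finite partition of $\Omega$ on whose parts all the brackets above are constant. We allow the following \emph{single-letter oracles}:
\begin{itemize}
\item sampling from $P$ and $R$, and evaluating $dQ_y/dP$ and $dQ_y/dR$;
\item finding $s(y)$, and finding the part $\Omega_j$ that contains a given $x$;
\item evaluating $Q_y(\Omega_j)$.
\end{itemize}
None of them depends on $n$, and for finite alphabets they are finite tables. For the amplitude-limited Gaussian channel, $R_0$ can be taken to be a finite Gaussian mixture \cite{smith}, and the $\Omega_j$ are finite unions of intervals.

\begin{theorem}\label{thm:poly}
Let $W$ be regular with $C<\log M$, and fix $a,\delta>0$. For all large $n$, there is an exact scheme for $W^n$ with the following properties.
\begin{enumerate}
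\item It uses at most $(1+n^{-a})M^n$ messages.
\item In the model above, encoding and decoding take $n^{O(1)}$ steps for every input and every value of the randomness. The common randomness can be generated beforehand in $n^{O(1)}$ expected steps.
\item The messages have a prefix code of maximum length at most $n\log M+3$ whose mean length is at most $n(C+\delta)$ on every input.
\end{enumerate}
If both alphabets are finite, the common randomness can be taken to be a bit string of polynomial length, and the encoder and decoder to be deterministic polynomial-time Turing machines. The exponents depend on $W$, $a$ and $\delta$.
\end{theorem}

\begin{proof}
Choose $C<\rho<(C+\delta)\wedge\log M$, and take $c$ as in the proof of Theorem~\ref{thm:main}. Put $\ell_0=\lceil((a+1)\log n+1)/c\rceil$. Cut the input into segments whose lengths $\ell$ lie between $\ell_0$ and $2\ell_0$, and apply Proposition~\ref{prop:block} to each segment independently. Alice combines the selected indices into one mixed-radix integer. The number of messages is at most
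\begin{align*}
M^n(1+2^{-c\ell_0})^n\le M^n\exp(n^{-a}/2)\le(1+n^{-a})M^n .
\end{align*}

Each list has $2^{O(\ell)}=n^{O(1)}$ entries. The set $T_s$ is a union of products of the $\Omega_j$, so Alice can compute $t_y$ by summing at most $v^\ell=n^{O(1)}$ terms. Each acceptance test then takes $O(\ell)$ steps. Bob unpacks the integer and looks up one entry per segment.

To generate the common randomness, note that membership of $G$ can be tested in $O(\ell mN^\ell)=n^{O(1)}$ steps. Testing a fresh block gives a coin of bias $1-p\le1/4$. We need a coin of bias $\theta=(1-p)/(1-f)$, where $f$ is known and $f\le1-p\le1/4$. Huber's linear Bernoulli factory \cite{huber} turns a coin of unknown bias $b$ into one of bias $Kb$, for known $K>1$ with $Kb\le1-\epsilon$, using $O(K/\epsilon)$ expected flips and operations. Here $K\le4/3$ and $Kb\le1/3$, so it needs $O(1)$ tests on average. We draw the two conditioned blocks by repeated trials. The block in $G$ takes $1/p\le4/3$ trials on average. The block in $G^c$ is needed only with probability $\theta$, so it contributes at most $1/(1-f)\le4/3$ trials on average.

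For the third property, consider another description of the indices. For each segment, one bit names the part of the list, and a fixed-length index within that part follows. This has mean length at most $\rho\ell+2+O(\ell2^{-\kappa\ell})$ per segment, and hence at most $\rho n+O(n/\log n)$ in total. Alice sends the shorter of this description and the mixed-radix one, preceded by a bit that says which she chose.

Finally, for finite alphabets a segment has only $n^{O(1)}$ possible inputs. We run the segment encoder on all of them in advance, and share the resulting table together with the list of output words.
\end{proof}

By \eqref{eq:converse}, the fixed-length binary code for these messages is at most one bit longer than that of any exact scheme, whatever its runtime. For the binary symmetric channel with crossover probability $0<\beta<1/2$, the rate is $\log(2-2\beta)$. For standard Gaussian noise and inputs in $[-A,A]$, it is $\log(1+2A/\sqrt{2\pi})$.

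\section{Attaining the lower bound exactly}
\noindent
For two basic classes of channels, the factor $1+2^{-cn}$ can be removed altogether. We use the following form of Hall's marriage theorem.

\begin{lemma}[Strassen \cite{strassen}]\label{lem:hall}
An entry with law $Q$ can be selected from a random list of bounded length if and only if
\begin{align}\label{eq:hall}
\Prob[\text{the list misses }A]\le1-Q(A)\quad\text{for every Borel set }A .
\end{align}
\end{lemma}

For i.i.d.\ lists, this is a case of Border's condition from auction theory \cite{border}. We also use dependent rounding \cite{gandhi}: given finitely many numbers $w_z\in[0,1]$ with sum $w$, there is a random index set $J$ such that $\lfloor w\rfloor\le|J|\le\lceil w\rceil$ and
\begin{align}\label{eq:round}
\Prob[J\cap F=\emptyset]\le\prod_{z\in F}(1-w_z)\quad\text{for every index set }F.
\end{align}

\begin{theorem}\label{thm:dmc}
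Let $W$ have finite alphabets and positive transition probabilities. Suppose that, for each output $x$, the maximum of $q_y(x)$ is attained by a single input. Then $k(W^n)=\lceil M^n\rceil$ for all large $n$.
\end{theorem}

The hypotheses hold for Lebesgue-almost every transition matrix, and for the binary symmetric channel with $0<\beta<1/2$.

\begin{proof}
The case of one input is trivial, so assume that there are at least two. The sets $E_y=\{x:q_y(x)=q^*(x)\}$ partition $\Omega$. None of them is all of $\Omega$, since one probability vector cannot exceed another everywhere. Hence
\begin{align*}
t=\max_yQ_y(E_y)<1,\qquad\lambda=\max_y\max_{x\notin E_y}\frac{q_y(x)}{q^*(x)}<1 .
\end{align*}
For words, the sets $E_y=\prod_iE_{y_i}$ partition $\Omega^n$. We have $q_y=q^*$ on $E_y$, and $q_y\le\lambda q^*$ elsewhere. Under $Q_y$, the number of coordinates with $x_i\notin E_{y_i}$ has mean at least $(1-t)n$. With $\zeta_n=\lambda^{(1-t)n/2}$, Chebyshev's inequality therefore gives
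\begin{align}\label{eq:lln}
\max_yQ_y(q_y>\zeta_nq^*)\to0 .
\end{align}

Apply dependent rounding to the nonzero weights $w_z=q^*(E_z)\le t^n$, $z\in\Y^n$, which sum to $M^n$. Independently for each such $z$, draw $X_z$ from $Q_z(\cdot\mid E_z)$. Our list is $(X_z)_{z\in J}$. It is nonempty and has at most $\lceil M^n\rceil$ entries. Conditioning on all the $X_z$, applying \eqref{eq:round} and averaging, we obtain
\begin{align*}
\Prob[\text{the list misses }A]\le\prod_z\big(1-q^*(A\cap E_z)\big).
\end{align*}

Condition \eqref{eq:hall} is clear for $A=\Omega^n$. Fix $y$ and $A\ne\Omega^n$, and put
\begin{align*}
\alpha=Q_y(A\cap E_y)\le t^n,\qquad b=Q_y(A\setminus E_y),\qquad s=q^*(A\setminus E_y).
\end{align*}
The product above is at most $(1-\alpha)e^{-s}$. It is thus enough to prove that $(1-\alpha)e^{-s}\le1-\alpha-b$, or equivalently that
\begin{align}\label{eq:goal}
b\le(1-\alpha)(1-e^{-s}).
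\end{align}
There are three cases. In each, the required size of $n$ is independent of $y$ and $A$.
\begin{itemize}
\item If $s\le1-\lambda$, then $1-e^{-s}\ge s(1+\lambda)/2$, while $b\le\lambda s$. So \eqref{eq:goal} holds once $(1-t^n)(1+\lambda)/2\ge\lambda$.
\item If $1-\lambda<s\le\zeta_n^{-1/2}$, then $b\le\zeta_ns+o(1)=o(1)$ by \eqref{eq:lln}. The right side of \eqref{eq:goal} stays bounded away from zero.
\item If $s>\zeta_n^{-1/2}$, then $e^{-s}$ is doubly exponentially small in $n$, whereas $1-\alpha-b=Q_y(A^c)\ge q_{\min}^n$. Here $q_{\min}>0$ is the least transition probability of $W$.
\end{itemize}
Lemma~\ref{lem:hall} and \eqref{eq:converse} complete the proof.
\end{proof}

\begin{theorem}\label{thm:gauss}
Fix $\Gamma>0$. Let $W_n$ add standard Gaussian noise to an input $y\in\mathbb R^n$ with $|y|^2\le n\Gamma$. For all large $n$,
\begin{align*}
k(W_n)=\Big\lceil(2\pi)^{-n/2}\int_{\mathbb R^n}\exp\Big(-\tfrac12\big(|x|-\sqrt{n\Gamma}\big)_+^2\Big)dx\Big\rceil .
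\end{align*}
The optimum is attained by an i.i.d.\ list with density proportional to the integrand.
\end{theorem}

The proof is in Appendix~\ref{app:gauss}.

\section{Discussion and Future Work}
\noindent
For bounded density ratios of finite pseudo-dimension, a fixed runtime requires no approximation. For regular memoryless channels with $C<\log M$, it is compatible with polynomial time and with the optimal fixed codelength, up to one bit.

These results have costs. The fixed-length rate $\log M$ exceeds the capacity, although \eqref{eq:converse} shows that this is unavoidable. The degree of the polynomial in Theorem~\ref{thm:poly} grows as $C$ approaches $\log M$. The common randomness is generated in random time, though this happens before Alice sees her input.

Appendix~\ref{app:examples} shows that Theorem~\ref{thm:main} needs the condition $C<\log M$ for its factor $1+o(1)$, and that Theorem~\ref{thm:dmc} can fail when maxima are tied. We do not know whether $k(W^n)=O(M^n)$ for every finite channel with $C=\log M$. Nor do we know whether the value in Theorem~\ref{thm:gauss} can be approached within a constant factor in polynomial time.

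\appendices

\section{The mean codelength in Theorem~\ref{thm:oneshot}}\label{app:code}
We code the accepted pair $(X,U)$ by its height, in the manner of Braverman and Rao \cite{br}. Let $h=\lceil\log U\rceil_+$, and let $j$ be the number of earlier entries whose second coordinate is at most $2^h$. The pair $(h,j)$ identifies the entry.

For each integer $i\ge0$,
\begin{align*}
\nu(u\le2^i\mid A_y^c)\le1\wedge\frac{2^i}{L-1}\le\frac{2^{i+1}}L .
\end{align*}
The block in which the scan stops has law $\nu^m(\cdot\mid H_y)$. Given the accepted pair and its position within this block, the earlier entries of the block therefore have law $\nu(\cdot\mid A_y^c)$. Given that a front block was rejected in full, its entries have the same law and are independent of the accepted pair. On average $L-1$ entries are rejected in total, so
\begin{align*}
\Exp[j2^{-h}]\le\frac{2(L-1)}{L}\le2 .
\end{align*}
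Given $h$, we send $\lfloor j2^{-h}\rfloor$ in unary and the remainder in $h$ bits. This costs at most $\Exp[h]+3$ bits on average.

Since $U<r_y(X)$ and $-r\log r\le e^{-1}\log e$, averaging over the input gives
\begin{align*}
\Exp[h]\le1+\Exp[(\log r_y(X))_+]\le I+1.54=:H .
\end{align*}
A Shannon code for the geometric law with mean $H$ encodes $h$ with at most $\log(H+1)+\log e+1$ bits on average. The sum of the two costs is less than $I+\log(I+1)+9$.

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
Let $\varrho=\sqrt{n\Gamma}$ be the radius of the input ball, and let $\hat x$ be the point of the ball nearest to $x$. Then $q^*(x)=q_{\hat x}(x)$, so the expression inside the ceiling is $M=M(W_n)$. Let $P$ have density $q^*/M$, and put $k=\lceil M\rceil$. By \eqref{eq:converse} and Lemma~\ref{lem:hall}, it suffices to prove
\begin{align}\label{eq:border}
P(A^c)^k\le Q_y(A^c)
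\end{align}
for every input $y$ and every Borel set $A$.

Write $x=y+Z$ with $Z$ standard Gaussian, and put $\Delta=\ln(q^*(x)/q_y(x))$. Then
\begin{align*}
\Delta=\tfrac12\big(|x-y|^2-|x-\hat x|^2\big)=\langle Z,\hat x-y\rangle-\tfrac12|\hat x-y|^2 .
\end{align*}
Convexity of the ball gives $|x-y|^2\ge|x-\hat x|^2+|\hat x-y|^2$. Hence
\begin{align}\label{eq:delta}
\tfrac12|\hat x-y|^2\le\Delta\le2\varrho|Z| .
\end{align}

\textit{The target is rarely close to the envelope.} Put $m=n-1\ge2$, $B=16e^{1+1/\Gamma}$ and $\delta_n=m/(4B)$. We claim that
\begin{align}\label{eq:small}
Q_y(\Delta<\delta)\le\frac{\delta}{4\delta_n}\qquad(0\le\delta\le\delta_n).
\end{align}
Split $Z$ into a component $Z_1$ along a line through $0$ and $y$, and an orthogonal component $Z_\perp$. We have $x=\omega\hat x$ with $1\le\omega\le1+|Z|/\varrho$. If $\Delta<\delta$, then \eqref{eq:delta} gives
\begin{align*}
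|Z_\perp|\le\omega|\hat x-y|\le\sqrt{2\delta}\,\Big(1+\frac{|Z_1|+|Z_\perp|}{\varrho}\Big).
\end{align*}
Since $e^{-1/\Gamma}\le\Gamma$, we have $\sqrt{2\delta_n}\le\varrho/2$. It follows that $|Z_\perp|\le\sqrt{8\delta}\,(1+|Z_1|/\varrho)$.

Bounding the Gaussian density by its maximum gives $\Prob[|Z_\perp|\le u]\le(eu^2/m)^{m/2}$ for all $u\ge0$. Also,
\begin{align*}
\Exp(1+|Z_1|/\varrho)^m\le2e^{m^2/(2\varrho^2)}\le(2e^{1/\Gamma})^{m/2}.
\end{align*}
As $Z_1$ and $Z_\perp$ are independent, $Q_y(\Delta<\delta)\le(B\delta/m)^{m/2}\le B\delta/m$. This is \eqref{eq:small}.

\textit{Verifying \eqref{eq:border}.} Put $b=Q_y(A)$ and $s=q^*(A)=\int_Ae^\Delta dQ_y$. Then $P(A^c)^k=(1-s/M)^k\le e^{-s}$. We take $n$ so large that $\delta_n\ge3$.

If $b\le1/2$, apply \eqref{eq:small} with $\delta=2\delta_nb$. It shows that $\Delta\ge\delta$ on a subset of $A$ of probability at least $b/2$. Therefore
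\begin{align*}
s\ge b+\delta_nb^2\ge b+b^2\ge-\ln(1-b),
\end{align*}
which gives \eqref{eq:border}.

If $b>1/2$, then \eqref{eq:small} with $\delta=\delta_n$ gives $s\ge e^{\delta_n}/4$. In particular, $k\ge s\ge4$. This proves \eqref{eq:border} unless
\begin{align}\label{eq:tiny}
Q_y(A^c)<\exp(-e^{\delta_n}/4).
\end{align}
In that case we use \eqref{eq:delta} and $4\varrho|Z|\le16\varrho^2+|Z|^2/4$ to get
\begin{align*}
\Exp_{Q_y}[e^{2\Delta}]\le e^{16n\Gamma}2^{n/2}=:\chi .
\end{align*}
Since $dP/dQ_y=e^\Delta/M\le e^\Delta$, the Cauchy--Schwarz inequality gives $P(A^c)^2\le\chi\,Q_y(A^c)$. As $\delta_n$ grows linearly in $n$, \eqref{eq:tiny} implies $Q_y(A^c)\le\chi^{-2}$ once $n$ exceeds a threshold depending only on $\Gamma$. Hence
\begin{align*}
P(A^c)^k\le P(A^c)^4\le\chi^2Q_y(A^c)^2\le Q_y(A^c),
\end{align*}
as required.\hfill$\square$

\section{Necessity of the hypotheses}\label{app:examples}
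\textit{A channel with $C=\log M$.} Let both alphabets be $\{0,1,2\}$, and let the output be uniform on the two symbols other than the input. Then $M=3/2$ and $C=\log(3/2)$. Almost surely, an exact list for $W^n$ contains, for every input word, a word that differs from it in every coordinate. Let $t_n$ be the least size of a set with this property, so that $t_1=2$.

In such a set, take the words that do not begin with a given symbol, and delete their first letter. The result has the same property for length $n-1$. Summing over the three symbols counts each word twice, so $2t_n\ge3t_{n-1}$. Therefore $k(W^n)\ge\frac43M^n$ for every $n$.

\textit{A positive channel with ties.} Let both alphabets be $\mathbb Z_5$. Put $q_y(y)=q_y(y+1)=a=0.485$, and let all other entries be $0.01$. Then $M=5a>\sqrt5$.

Let $\mathcal S$ be the set of entries of an exact list of length $k$ for $W^n$, and put $g_x=\Prob[x\in\mathcal S]-a^n$. Exactness gives $g_x\ge0$, so $\Exp|\mathcal S|\ge M^n$. Also, $\sum_xg_x\le k-M^n$. The box $B_y=y+\{0,1\}^n$ meets $\mathcal S$ with probability at least $Q_y(B_y)=2^na^n$. Hence
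\begin{align*}
\Exp\big[(|\mathcal S\cap B_y|-1)_+\big]\le\sum_{x\in B_y}g_x .
\end{align*}
Each $x$ lies in $2^n$ boxes. Thus, after deleting at most $2^n(k-M^n)$ points of $\mathcal S$ on average, we are left with at most one point in each box. What remains is an independent set in the $n$th strong power of the pentagon. By Lov\'asz's theorem \cite{lovasz}, it has at most $5^{n/2}$ points. Consequently,
\begin{align*}
k(W^n)\ge M^n+2^{-n}\big(M^n-5^{n/2}\big).
\end{align*}
Since $M>\sqrt5>2$, the excess over $M^n$ tends to infinity. This also shows that the relative excess in Theorem~\ref{thm:main} cannot in general decay faster than exponentially.

\end{document}
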